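\documentclass[draftclsnofoot, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Myopic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Myopic control steers an unknown system by always choosing the velocity that looks best, for instance the one that reduces the distance to the target fastest. This paper determines how much time that choice can lose against a time-optimal controller which knows the dynamics. Suppose that a control-affine system in $\RR^n$ is fully actuated at the target state and can be held there with a fraction $c<1$ of its input range. Near the target, the worst-case ratio of the two arrival times is then exactly $\sum_{k=0}^{n-1}(2/(1-c))^k$, which is $2^n-1$ in the absence of drift. The bound holds for any number of actuators, however ill-conditioned they are. We also find the exact worst-case ratio for a global class of nonlinear systems, prove that no other smooth norm gives a better guarantee than the Euclidean distance, and transfer the global bound to the learn-control algorithm of Ornik, Israel, and Topcu.
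\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{fter} a failure, some actuators of a vehicle may work at full strength while others retain a tiny fraction of their authority and act in unfamiliar directions. A pilot with no model of the damage can still try the controls, see which setting brings the vehicle towards a safe state fastest, and use that setting. Ornik, Israel, and Topcu \cite{OIT} formalized this behavior as \emph{myopic control}. A \emph{goodness function} ranks the available velocities, and a learn-control algorithm keeps the actual velocity close to the top of the ranking. Their underlying objective, however, is to reach a target in minimal time, and they leave open how the two problems are related \cite[Sec.~IX]{OIT}. We ask a quantitative version of that question: \emph{if an informed pilot needs one minute to reach the target, how long can a myopic pilot need?}

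Later work on control on the fly treats imperfect observations \cite{GOT}, side information \cite{Dje}, and regret \cite{VIT}, with performance measured against the best instantaneous or one-step decision. The controller of \cite{Men} comes with a reachability guarantee, but it follows a path computed from a conservative proxy system. These results do not compare the arrival time with the minimal time of the true system.

The closest quantitative results come from optimization. For constant driftless dynamics, a myopic trajectory is the gradient flow of a norm. The extinction time bound of Bungert and Burger \cite[Thm.~2.2]{BB} bounds our ratio by the condition number of the velocity set, that is, its circumradius divided by its inradius; see also \cite{BBCN}. Convergence rates for greedy approximation \cite{DT} likewise yield arrival times only through the condition number. Length bounds for self-contracted curves \cite{MP} depend on the dimension alone, but they control the Euclidean length of the flow, and converting length to time again costs the condition number. For an ellipsoidal velocity set, the path length bounds of Gupta, Balakrishnan, and Ramdas \cite{GBR} give a worst-case ratio of order $\sqrt n$. We know of no earlier bound free of the condition number for separately saturating actuators, which are the setting of \cite{OIT}, or for systems with drift.

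In a damaged system the condition number may be enormous. We show that the ratio is nevertheless bounded, and we determine its worst-case value. Without drift, the answer near the target is $2^n-1$. Thus the myopic pilot never needs more than three minutes in the plane or seven in space, and neither number can be lowered. The upper bound rests on an inequality between consecutive Bernstein widths of the velocity set. The matching lower bound holds whichever smooth norm is used to measure the distance to the target. In this sense, the Euclidean goodness function proposed in \cite{OIT} is the best of its kind.

Section \ref{secdef} poses the problem. Section \ref{secup} gives the upper bounds, and Section \ref{seclow} shows that they are sharp. Section \ref{seclearn} accounts for learning, and Section \ref{secex} contains examples. Sections \ref{secfut} and \ref{seccon} discuss open questions and conclude. The longer proofs are in Appendices \ref{appup} and \ref{applow}.

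\emph{Notation.} We write $\|x\|$ for the Euclidean norm, $\|x\|_\infty$ for the max-norm, $x\cdot y$ for the dot product, and $\one=(1,\ldots,1)$. A \emph{body} is a compact convex set with nonempty interior. A body $K$ is \emph{symmetric} if $K=-K$. The support function of $K$ is $h_K(x)=\max_{v\in K}x\cdot v$.

\section{Problem Definition}
\label{secdef}

As in \cite{OIT}, consider the system
\begin{equation}
\label{sys}
\dot x=v_x(u):=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\RR^n,\quad u\in\cU=[-1,1]^m,
\end{equation}
where $f,g_1,\ldots,g_m$ are bounded in norm by $M_0$ and have Lipschitz constant $M_1$. Let $g(x)$ be the matrix with columns $g_i(x)$, and let $F(x)=\{v_x(u)\mid u\in\cU\}$ be the velocity set. We study the reach problem \cite[Problem~1]{OIT} with the origin as the target and no obstacles. For $x_0\neq0$, let $T^*=T^*(x_0)$ be the infimum of the times in which \eqref{sys} can be steered from $x_0$ to $0$.

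For this task, \cite[Example~8]{OIT} takes as goodness the rate at which the distance to the target decreases. More generally, let $V$ be a \emph{smooth norm}, meaning a norm that is continuously differentiable away from $0$, and set
\begin{equation}
\label{good}
G_V\left(\phi|_{[0,t]},v\right)=-\nabla V(\phi(t))\cdot v .
\end{equation}

\begin{definition}
A Lipschitz curve $x:[0,\infty)\to\RR^n$ is a \emph{$V$-myopic trajectory} if, for almost every $t$, we have $\dot x(t)\in F(x(t))$ and, unless $x(t)=0$, the velocity $\dot x(t)$ maximizes \eqref{good} over $F(x(t))$. If $V$ is the Euclidean norm, we simply call the trajectory \emph{myopic}. Its \emph{arrival time} is $T=\inf\{t\mid x(t)=0\}$.
\end{definition}

This is the myopic optimal control problem \cite[Problem~5]{OIT}, with optimality required almost everywhere. The set of permitted velocities is nonempty, compact, convex, uniformly bounded, and upper semicontinuous in the state. Differential inclusions with these properties have global solutions from every initial state \cite[Ch.~2]{AC}, so $V$-myopic trajectories exist. They need not be unique, and our bounds apply to all of them.

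\begin{problem}[Price of Myopia]
\label{prob}
For a given class of systems \eqref{sys}, find the supremum of $T/T^*$ over the systems in the class, their initial states, and their myopic trajectories.
\end{problem}

Some assumption is needed to make the price finite. For example, a myopic double integrator that starts at rest never moves. We consider one global assumption and one local assumption.

\begin{definition}
\label{defcl}
Let $\sigma\geq1$ and $0\leq c<1$. System \eqref{sys} is
\begin{enumerate}[(i)]
\item \emph{$\sigma$-balanced} if there is a symmetric body $K$ such that $\sigma^{-1}K\subseteq F(x)\subseteq K$ for all $x$;
\item \emph{$c$-trimmable} if $g(0)$ has rank $n$ and $v_0(u^0)=0$ for some input with $\|u^0\|_\infty\leq c$.
\end{enumerate}
\end{definition}

The controller does not know $K$ or $u^0$, and neither assumption restricts the conditioning. For instance, let $B$ be \emph{any} matrix of rank $n$, and let
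$$\dot x=B\,\mathrm{diag}\big(a_1(x),\ldots,a_m(x)\big)\,\big(u-w(x)\big),\qquad 0<\alpha\leq a_i(x)\leq1,\quad \|w(x)\|_\infty\leq c.$$
This system is $c$-trimmable. It is also $\sigma$-balanced, with $K=(1+c)B\cU$ and $\sigma=(1+c)/(\alpha(1-c))$.

\section{Performance Bounds}
\label{secup}

\subsection{Stages of a Myopic Trajectory}

We begin with an informal picture for $\sigma=1$. A myopic controller first removes the error in the most strongly actuated direction. Meanwhile, it may drive the weakly actuated directions the wrong way at full speed, because they hardly affect the distance. Undoing this takes as long as it took to cause it, so the second stage may last twice as long as the first, and so on. The total is $1+2+\cdots+2^{n-1}$ times the minimal time.

A general velocity set has no such distinguished directions, and we replace them by a sequence of radii. For a symmetric body $K\subseteq\RR^n$ and $1\leq k\leq n$, the \emph{Bernstein width} $b_k(K)$ is the largest radius of a $k$-dimensional Euclidean ball that is centered at $0$ and contained in $K$ (see \cite{Pin}, where the index is shifted by one). We put $b_{n+1}(K)=0$. The widths are nonincreasing in $k$, with $b_1(K)$ the circumradius and $b_n(K)$ the inradius of $K$.

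\begin{lemma}
\label{lemgeo}
Let $K$ be a symmetric body, $1\leq k\leq n$, $a=b_k(K)$, and $b=b_{k+1}(K)$. Every $y\in K$ with $\|y\|\geq b$ satisfies
$$h_K(y)+b^2\geq\sqrt{a^2-b^2}\,\sqrt{\|y\|^2-b^2}.$$
\end{lemma}

A trajectory that starts in $\tau_0K$ and has velocities in $K$ lies in $(\tau_0+t)K$ at time $t$. This bookkeeping is familiar from the analysis of greedy approximation \cite{DT}. Together with Lemma \ref{lemgeo}, it bounds the duration of a stage.

\begin{lemma}
\label{lemstage}
Let $K$ be a symmetric body, $\sigma\geq1$, $1\leq k\leq n$, and $\tau(t)=\tau_0+t$ with $\tau_0>0$. Let $0\leq t_1<t_2$ satisfy $\tau(t_2)=(1+\sigma)\tau(t_1)$. Suppose that a Lipschitz curve $x$ satisfies
\begin{equation}
\label{hyp}
x(t)\in\tau(t)K,\qquad x(t)\cdot\dot x(t)\leq-\frac{h_K(x(t))}{\sigma}
\end{equation}
almost everywhere on $[t_1,t_2]$. If $\|x(t_1)\|\leq b_k(K)\tau(t_1)$, then $\|x(t_2)\|\leq b_{k+1}(K)\tau(t_2)$.
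\end{lemma}

Both lemmas are proved in Appendix \ref{appup}.

\subsection{Global Bound}

\begin{theorem}
\label{thmglob}
Let \eqref{sys} be $\sigma$-balanced with respect to $K$. Every myopic trajectory satisfies
\begin{equation}
\label{widths}
\|x(t)\|\leq(1+\sigma)^k\,b_{k+1}(K)\,T^*\qquad\text{for all } t\geq\left((1+\sigma)^k-1\right)T^*
\end{equation}
and all $k=0,\ldots,n$. In particular,
$$T\leq\left((1+\sigma)^n-1\right)T^*.$$
\end{theorem}

\begin{proof}
All velocities lie in the symmetric body $K$, so $x_0\in T^*K$ and $x(t)\in(T^*+t)K$. Since $F(x)\supseteq\sigma^{-1}K$, we also have $x\cdot\dot x=\min_{v\in F(x)}x\cdot v\leq-h_K(x)/\sigma$. Hence \eqref{hyp} holds with $\tau_0=T^*$, and $\|x\|$ is nonincreasing. Starting from $\|x_0\|\leq b_1(K)T^*$, apply Lemma \ref{lemstage} $k$ times to obtain \eqref{widths}. For $k=n$, the right side of \eqref{widths} is $0$.
\end{proof}

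\begin{remark}
Theorem \ref{thmglob} extends to underactuated systems in which only some of the states must be regulated. Let the target be a subspace of codimension $d$, and let $\Pi$ be the orthogonal projection onto its orthogonal complement, so that the distance to the target is $\|\Pi x\|$. Suppose that $\sigma^{-1}K\subseteq\Pi F(x)\subseteq K$ for all $x$, where $K$ is a symmetric body in that complement. The same proof, applied to $\Pi x(t)$, gives $T\leq((1+\sigma)^d-1)T^*$, whatever the value of $n$.
\end{remark}

\subsection{Local Bound}

A $c$-trimmable system with constant coefficients is $\sigma$-balanced for $\sigma=(1+c)/(1-c)$. For such a system, Theorem \ref{thmglob} can be improved by a factor of $\sigma$. The reason is that the velocity used by the optimal controller remains available to the myopic one, wherever the latter goes. The next lemma shows that the first stage is therefore over by time $T^*$, regardless of the drift.

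\begin{lemma}
\label{lemfirst}
Let $S\subseteq\RR^n$ be a body containing $0$ and $x_0$. Let $x$ be a Lipschitz curve with $x(0)=x_0$ such that $-\dot x\in S$ and $x\cdot\dot x=-h_S(x)$ almost everywhere. Then $\|x(1)\|\leq b_2(S-S)$.
\end{lemma}

\begin{theorem}
\label{thmloc}
Let \eqref{sys} be $c$-trimmable, and define
$$P(n,c)=\sum_{k=0}^{n-1}\left(\frac{2}{1-c}\right)^k .$$
For every $\mu>0$, all myopic trajectories that start sufficiently close to the origin satisfy $T\leq(P(n,c)+\mu)T^*$. If $f$ and $g$ are constant, then $T\leq P(n,c)T^*$ for every initial state.
\end{theorem}

The proofs are in Appendix \ref{appup}. Note that $P(n,0)=2^n-1$.

\section{Sharpness and the Choice of Goodness}
\label{seclow}

A designer might hope to lower the price by weighting the states differently, or by using a non-Euclidean distance. The following theorem shows that no such choice, made before the dynamics are known, improves the worst case.

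\begin{theorem}
\label{thmlow}
Let $V$ be any smooth norm on $\RR^n$, and let $\mu>0$.
\begin{enumerate}[(i)]
\item For every $c\in[0,1)$, there are a $c$-trimmable system with constant coefficients and $m=n$, and initial states arbitrarily close to $0$, from which every $V$-myopic trajectory has $T\geq(P(n,c)-\mu)T^*$.
\item If $n\geq2$, then for every $\sigma\geq1$ there are a smooth $\sigma$-balanced system with $m=n$, and an initial state, from which every $V$-myopic trajectory has $T\geq((1+\sigma)^n-1-\mu)T^*$.
\end{enumerate}
\end{theorem}

Theorems \ref{thmglob}, \ref{thmloc}, and \ref{thmlow} solve Problem \ref{prob} for both classes. The price is exactly $(1+\sigma)^n-1$ for $\sigma$-balanced systems with $n\geq2$, and exactly $P(n,c)$ for $c$-trimmable systems in the limit $x_0\to0$.

The proof is in Appendix \ref{applow}. For the Euclidean norm and $c=0$, the system is
$$\dot x_k=\lambda^k\Big(u_k-\eta\sum_{i>k}u_i\Big),\qquad k=1,\ldots,n,\qquad 0<\lambda\ll\eta\ll1 .$$
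Each weak actuator can give a little help to the stronger ones, but only by pushing its own state away from the target. The myopic controller always accepts this help. The resulting doubling follows the same pattern as Wilkinson's example of growth in Gaussian elimination \cite{Wil}, and a related factor $2^n$ occurs for greedy reduced bases \cite{Bin}. Widely separated scales are also used for the lower bounds in \cite{GBR}.

\begin{remark}
\label{remlos}
Theorem \ref{thmlow} concerns goodness functions of the form \eqref{good}. Other functions can do better when side information is available. Suppose that $F(x)\equiv K$ is symmetric and that a number $\kappa>b_1(K)/b_n(K)$ is known. Put $p=x/\|x\|$, write $v=-sp+v^\perp$ with $v^\perp\perp p$, and take $G=s-\kappa\|v^\perp\|$. Let $s^*$ be the largest number with $s^*p\in K$. If $v\in K$, then $sp\in(1+\|v^\perp\|/b_n(K))K$, so $s\leq s^*+\|v^\perp\|b_1(K)/b_n(K)$. Hence $-s^*p$ is the only maximizer of $G$, and the resulting trajectory is time-optimal.
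\end{remark}

\section{Learning on the Fly}
\label{seclearn}

So far, the myopic controller has been given its current velocity set. We now remove that information by using the learn-control algorithm \cite[Algorithm~10]{OIT}, with parameters $\varepsilon>0$ and $\delta\in(0,1]$. In each cycle, the algorithm applies $m+1$ inputs within distance $\delta$ of a nominal input, each for time $\varepsilon$. If the cycle ends at the state $\bar x$, the observed increments yield an estimate $\tilde v$ with
\begin{equation}
\label{est}
\|\tilde v(u)-v_{\bar x}(u)\|\leq2M_0M_1(m+1)^3\left(4m^{3/2}+\delta\right)\frac{\varepsilon}{\delta}\qquad\text{for all }u\in\cU
\end{equation}
\cite[Thm.~13]{OIT}. The next nominal input maximizes the goodness of $\tilde v(u)$. We use the goodness $-\bar x\cdot v$, which has the same maximizers as the Euclidean case of \eqref{good} and is also defined at the origin.

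\begin{corollary}
\label{coralg}
Let \eqref{sys} be $\sigma$-balanced, and let $\sigma'>\sigma$. There is a constant $C$ such that, whenever $\delta$ and $\varepsilon/\delta$ are sufficiently small, the trajectory of the learn-control algorithm from any $x_0\neq0$ satisfies
$$\|x(t)\|\leq C\varepsilon\qquad\text{for all }t\geq\left((1+\sigma')^n-1\right)T^*+C\varepsilon .$$
\end{corollary}

The proof is in Appendix \ref{appup}. The conditioning of the system affects $C$ and the required resolution of the actuators. It does not affect the factor that multiplies $T^*$.

\section{Examples}
\label{secex}

\subsection{A Strong and a Weak Actuator}

For $N>2$, consider
$$\dot x_1=Nu_1-u_2,\qquad\dot x_2=u_2,\qquad x(0)=(N-1,1).$$
The input $(-1,-1)$ reaches the origin at time $1$. This is optimal because $|\dot x_2|\leq1$. The myopic law is $u_1=-\sign x_1$, $u_2=\sign(x_1-x_2)$. It applies $(-1,1)$ until $x_1=x_2$, which happens at $t_1=(N-2)/(N+2)$. By then $x_2$ has grown to $1+t_1$. Afterwards $u_2=-1$, while $x_1$ falls to $0$ and is held there. Thus
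$$\frac{T}{T^*}=1+2t_1=\frac{3N-2}{N+2}.$$
The ratio is already $2.6$ for $N=18$, and it tends to $P(2,0)=3$ as $N\to\infty$.

\subsection{Gradient Flows of Norms}

The proof of Theorem \ref{thmglob} uses only the inclusions in Definition \ref{defcl}(i), so it applies to $F(x)\equiv K$ for any symmetric body $K$. Myopic trajectories then solve $\dot x\in-\partial J(x)$ for the norm $J=h_K$, and $T^*$ is the dual norm $J^*(x_0)$. Consequently, the extinction time of the gradient flow of \emph{every} norm $J$ on Euclidean $\RR^n$ satisfies
$$J^*(x_0)\leq T\leq(2^n-1)J^*(x_0),$$
and the constant is sharp by Theorem \ref{thmlow}(i).

If $K$ is the image of the Euclidean unit ball under an invertible matrix $B$, then $y=B^{-1}x$ travels at unit speed along a gradient curve of the quadratic $\|By\|^2$. The worst-case ratio is then only of order $\sqrt n$ \cite{GBR}. Replacing a joint Euclidean limit on the inputs by separate limits therefore raises the price from order $\sqrt n$ to $2^n-1$.

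\section{Future Work}
\label{secfut}

Our results leave several parts of the reach-avoid problem untouched.
\begin{itemize}
\item The targets considered here are points and subspaces. We do not know whether the same constants hold when both controllers only need to reach a given Euclidean ball.
\item With obstacles, the goodness function must trade progress against safety, as in \cite[Example~8]{OIT}. It would be useful to identify obstacle geometries for which the price remains independent of the conditioning.
\item A goodness function with memory could try to tune the weight $\kappa$ of Remark \ref{remlos} during the run. The best price that such functions can guarantee for $\sigma$-balanced systems remains to be determined.
\end{itemize}

\section{Conclusion}
\label{seccon}

We compared myopic control with time-optimal control in a global and a local class of control-affine systems, and found the exact worst-case ratio of arrival times in each. Arbitrarily uneven damage to the actuators cannot make this ratio arbitrarily large, but it can make it exponential in the number of regulated states. Among goodness functions given by the rate of decrease of a smooth norm, the Euclidean one has the best possible guarantee. The global guarantee persists, up to an arbitrarily small loss, when the dynamics are learned during the run.

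\appendices

\section{Proofs of the Upper Bounds}
\label{appup}

\begin{proof}[Proof of Lemma \ref{lemgeo}]
Let $L$ be a $k$-dimensional subspace whose ball $B_L$ of radius $a$ lies in $K$. Write $y=\alpha e+y^\perp$, where $\alpha\geq0$, $e\in L$ is a unit vector, and $y^\perp\perp L$. Put $\beta=\|y^\perp\|$. Since $ae\in K$, we have $h_K(y)\geq a\alpha$. In view of the identity
$$(a\alpha+b^2)^2-(a^2-b^2)(\alpha^2+\beta^2-b^2)=b^2\left((a+\alpha)^2+\beta^2\right)-a^2\beta^2,$$
it suffices to prove that
$$s:=\frac{a\beta}{\sqrt{(a+\alpha)^2+\beta^2}}\leq b .$$
This is clear if $\beta=0$. Otherwise, put $e'=y^\perp/\beta$, and consider the convex hull of $B_L\cup\{y,-y\}$ in the $(k+1)$-dimensional space $L\oplus\RR e'$. Its support function at $\xi=\xi_L+\gamma e'$, where $\xi_L\in L$, is
$$H=\max\left\{a\|\xi_L\|,\ |\alpha\,\xi_L\cdot e+\beta\gamma|\right\}.$$
Thus $\|\xi_L\|\leq H/a$ and $\beta|\gamma|\leq H+\alpha H/a$, which gives $\|\xi\|\leq H/s$. The convex hull therefore contains the ball of radius $s$ in $L\oplus\RR e'$. Since the hull lies in $K$, we obtain $s\leq b$.
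\end{proof}

\begin{proof}[Proof of Lemma \ref{lemstage}]
Put $a=b_k(K)$ and $b=b_{k+1}(K)$, and suppose that $\|x(t_2)\|>b\tau(t_2)$. Since $\|x\|$ is nonincreasing, $\|x\|>b\tau$ on all of $[t_1,t_2]$. Hence
$$q=\sqrt{\|x\|^2-b^2\tau^2}$$
is positive and Lipschitz on this interval. Lemma \ref{lemgeo} with $y=x/\tau$ gives $h_K(x)+b^2\tau\geq q\sqrt{a^2-b^2}$. Using \eqref{hyp} and $\sigma\geq1$, we get
$$q\dot q=x\cdot\dot x-b^2\tau\leq-\frac{h_K(x)+b^2\tau}{\sigma}\leq-\frac{q\sqrt{a^2-b^2}}{\sigma}$$
almost everywhere. Now $q(t_1)\leq\tau(t_1)\sqrt{a^2-b^2}$ by assumption, and $t_2-t_1=\sigma\tau(t_1)$. Dividing by $q$ and integrating yields $q(t_2)\leq0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemfirst}]
Put $w=b_2(S-S)$. The minimal width of a triangle $\Delta$ is its altitude onto a longest side, and $\Delta-\Delta$ contains a disc of that radius centered at $0$. Consequently,
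\begin{equation}
\label{tri}
\text{every triangle in $S$ has altitude at most $w$ onto its longest side.}
\end{equation}
Degenerate triangles have altitude $0$ and are included.

Let $r(t)=\|x(t)\|$ and $R=r(0)$, and suppose that $r(1)>w$. Since $h_S\geq0$, the function $r$ is nonincreasing, so $q=\sqrt{r^2-w^2}$ is positive on $[0,1]$. For $t\in[0,1]$, the displacement $d(t)=x_0-x(t)$ lies in $tS\subseteq S$. We have $-x\cdot\dot x=h_S(x)\geq x\cdot x_0$, and $\dot x$ is bounded, so $x(t)\cdot d(t)\geq t(R^2-o(1))$ as $t\to0$. Thus $x\cdot d>0$ for small $t>0$. Let $t_1$ be the first zero of $x\cdot d$ in $(0,1]$, or $t_1=1$ if there is none.

On $[0,t_1]$ we have $x\cdot d\geq0$. Hence $x\cdot x_0\geq r^2$, and $[0,x_0]$ is a longest side of the triangle with vertices $0,x_0,d$. By \eqref{tri}, the point $d$ is within distance $w$ of the line $\RR x_0$, and so is $x=x_0-d$. It follows that $x\cdot x_0\geq Rq$. Therefore $q\dot q=-h_S(x)\leq-Rq$, and
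\begin{equation}
\label{timeone}
Rt_1\leq q(0)-q(t_1).
\end{equation}
Since $q(0)\leq R$ and $q(t_1)>0$, we get $t_1<1$. Thus $x(t_1)\perp d(t_1)$.

From now on, $r$ and $d$ denote values at $t_1$. Consider the average $\bar v=d/t_1\in S$. By \eqref{timeone},
$$\|d\|^2=R^2-r^2=q(0)^2-q(t_1)^2\geq\big(q(0)-q(t_1)\big)^2\geq R^2t_1^2,$$
so $\|\bar v\|\geq R$. Next, $x_0\cdot\bar v=(R^2-r^2)/t_1$. This number is at least $R^2-r^2$. It is also at least $2r^2$, because $R^2-r^2=2\int_0^{t_1}h_S(x)\,dt\geq2t_1r^2$. Adding the two bounds gives $2x_0\cdot\bar v\geq R^2$, that is, $\|\bar v-x_0\|\leq\|\bar v\|$.

Hence $[0,\bar v]$ is a longest side of the triangle with vertices $0,x_0,\bar v$. Since $x(t_1)\perp d$, the altitude onto this side equals $r>w$. This contradicts \eqref{tri}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmloc}]
First let $f$ and $g$ be constant, with velocity set $F=g(\cU-u^0)$. Put $\sigma=(1+c)/(1-c)$ and $K=(1+c)g\cU$. Then
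$$\sigma^{-1}K\subseteq F\subseteq K,\qquad F-F=2g\cU=\left(1+\sigma^{-1}\right)K .$$
After rescaling space and time by the same factor, we may assume $T^*=1$. Then $-x_0\in F$ by convexity, and Lemma \ref{lemfirst} applies with $S=-F$. With $\tau(t)=\sigma^{-1}+t$, it gives $\|x(1)\|\leq b_2(K)\tau(1)$. Moreover $x(1)\in F-F=\tau(1)K$, so \eqref{hyp} holds for $t\geq1$. Applying Lemma \ref{lemstage} for $k=2,\ldots,n$ shows that $x(t)=0$ when $\tau(t)=(1+\sigma)^{n-1}\tau(1)$. Since $1+\sigma=2/(1-c)$, this time is
\begin{equation}
\label{pform}
\frac{(1+\sigma)^n-1}{\sigma}=P(n,c).
\end{equation}

Now consider a general system. The sets $F(x)$ are convex and depend continuously on $x$, and $0$ is an interior point of $F(0)$. Hence, for $x$ near $0$, they contain a ball of some fixed radius $\rho>0$ about the origin. In that neighborhood, $\|x\|$ decreases at rate at least $\rho$ along myopic trajectories until it vanishes.

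Suppose that the claim fails for myopic trajectories $x^j$ with $s_j=\|x^j(0)\|\to0$, arrival times $T_j$, and minimal times $T_j^*\leq s_j/\rho$. Put $y^j(t)=x^j(s_jt)/s_j$. Along a subsequence, $T^*_j/s_j$ converges to some $\theta$, and $y^j$ converges locally uniformly to some $y$. Convexity and continuity of $F$ give $\dot y\in F(0)$. Passing to the limit in
$$\|y^j(t)\|^2=1+2\int_0^t\ \min_{v\in F(s_jy^j(s))}y^j(s)\cdot v\ ds$$
shows that $y$ is myopic for the constant system with velocity set $F(0)$.

Nearly optimal trajectories from $x^j(0)$ stay within $O(s_j)$ of the origin, so $-y(0)\in\theta F(0)$. In particular $\theta>0$, and the constant system has minimal time at most $\theta$ from $y(0)$. By the first part, $y^j(P(n,c)\theta)\to0$. Therefore
$$\frac{T_j}{s_j}\leq P(n,c)\theta+\frac{\|y^j(P(n,c)\theta)\|}{\rho}\longrightarrow P(n,c)\theta,$$
which contradicts $T_j>(P(n,c)+\mu)T_j^*$.
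\end{proof}

\begin{proof}[Proof of Corollary \ref{coralg}]
Assume $\varepsilon\leq\delta\leq1$. The constants $C_1,C_2,C_3$ below depend only on $M_0$, $M_1$, and $m$. Let $t\geq t_0:=(m+1)\varepsilon$, let $x=x(t)$, and let $\bar x$ be the state at the start of the current cycle. Then $\|x-\bar x\|\leq(m+1)^2M_0\varepsilon$, so \eqref{est} gives $\|\tilde v(u)-v_x(u)\|\leq C_1\varepsilon/\delta$ on $\cU$. The applied input is within $\delta$ of a minimizer of $\bar x\cdot\tilde v(u)$. Hence
$$\bar x\cdot\dot x\leq\min_{v\in F(x)}\bar x\cdot v+C_2\|\bar x\|\left(\frac{\varepsilon}{\delta}+\delta\right).$$
Replacing $\bar x$ by $x$ and using $F(x)\supseteq\sigma^{-1}K$, we obtain
$$x\cdot\dot x\leq-\frac{h_K(x)}{\sigma}+C_3\|x\|\left(\frac{\varepsilon}{\delta}+\delta\right)+C_3\varepsilon .$$
Put $\gamma=b_n(K)(1/\sigma-1/\sigma')/2$, and suppose that $C_3(\varepsilon/\delta+\delta)\leq\gamma$. Since $h_K(x)\geq b_n(K)\|x\|$, we have $x\cdot\dot x\leq-h_K(x)/\sigma'$ outside the ball of radius $C_3\varepsilon/\gamma$. After time $t_0$, the trajectory therefore cannot leave this ball.

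Let $\tau(t)=T^*+t$, so that $x(t)\in\tau(t)K$. If the trajectory stayed outside the ball from $t_0$ until the time at which $\tau(t)=(1+\sigma')^n\tau(t_0)$, then $n$ applications of Lemma \ref{lemstage} with $\sigma'$ would give $x(t)=0$ at that time, a contradiction. The claim follows with $C=\max\{C_3/\gamma,(1+\sigma')^n(m+1)\}$.
\end{proof}

\section{Proof of the Lower Bounds}
\label{applow}

We prove Theorem \ref{thmlow}. For part (i), put $\sigma=(1+c)/(1-c)$.

\subsection{Construction}

Choose a basis $e_1,\ldots,e_n$ as follows. Given $e_1,\ldots,e_{k-1}$, take a nonzero linear functional that vanishes on them, and let $e_k$ maximize it over the unit ball of $V$. Then
\begin{equation}
\label{basis}
V(e_k)=1,\qquad V(a_1e_1+\cdots+a_ke_k)\geq|a_k|\quad\text{for all }a_1,\ldots,a_k\in\RR .
\end{equation}
For $\lambda\in(0,1)$, introduce coordinates $z$ by $x=Dz:=\sum_k\lambda^kz_ke_k$. For a small $\eta>0$, let $A$ be the upper triangular matrix with $1$ on the diagonal and $-\eta$ everywhere above it. Consider
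\begin{equation}
\label{hard}
\dot x=DA\left(\frac{\sigma-1}{2}\one+\frac{\sigma+1}{2}u\right),\qquad x_0=Dz^0,\quad z^0=A\one .
\end{equation}
In the coordinates $z$, the velocity set is $Q=A[-1,\sigma]^n$, which does not depend on $\lambda$. The velocity vanishes at $u^0=-\frac{\sigma-1}{\sigma+1}\one$, so in part (i) the system is $c$-trimmable. Each component of $A^{-1}z$ starts at $1$ and decreases at rate at most $1$, with equality for $u=-\one$. Hence $T^*=1$.

For small $\eta$, the $k$-th component has a unique minimizer $w^k$ over the section $\{w\in Q\mid w_1=\cdots=w_{k-1}=0\}$. Indeed, if $w=Ay$, then $w_k=y_k-\eta\sum_{i>k}y_i$ is smallest precisely when $y_k=-1$ and $y_i=\sigma$ for $i>k$. The equations $w_{k-1}=\cdots=w_1=0$ then determine $y_{k-1},\ldots,y_1$. These numbers are $O(\eta)$, so they lie in $[-1,\sigma]$. As $\eta\to0$, we have $w^k_k\to-1$ and $w^k_i\to\sigma$ for $i>k$.

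Let $\zeta$ be the polygonal path that starts at $z^0$ at time $t_0=0$ and, for $k=1,\ldots,n$, moves with velocity $w^k$ from time $t_{k-1}$ until the time $t_k$ at which $\zeta_k$ vanishes. For small $\eta$, we have $\zeta_k>0$ on $[0,t_k)$ and
$$t_k-t_{k-1}=1+\sigma t_{k-1}+O(\eta).$$
Consequently,
\begin{equation}
\label{tn}
t_n=\frac{(1+\sigma)^n-1}{\sigma}+O(\eta).
\end{equation}

\subsection{Limit of the Myopic Trajectories}

\begin{lemma}
\label{lemlim}
Fix a small $\eta>0$. For each $\lambda$, let $x^\lambda=Dz^\lambda$ be any $V$-myopic trajectory of \eqref{hard}. Then $z^\lambda\to\zeta$ uniformly on $[0,t_n]$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
The curves $z^\lambda$ start at $z^0$ and have velocities in $Q$. By the Arzel\`a--Ascoli theorem, it suffices to show that every uniform limit $z$ along a sequence $\lambda\to0$ equals $\zeta$. Note that $\dot z\in Q$ almost everywhere. We work on $[0,t_n]$, and $C$ denotes positive constants independent of $\lambda$.

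For each $k$, the function $W_k=\lambda^{-k}V(x^\lambda)$ is nonincreasing, because $0\in Q$. By \eqref{basis} and the equivalence of norms,
\begin{equation}
\label{comp}
W_k\geq|z^\lambda_k|-C\lambda,\qquad |z^\lambda_j|\leq C\lambda W_k\quad\text{for }j<k .
\end{equation}
Where $x^\lambda\neq0$, define a vector $p$, depending on $k$, by $p_j=\lambda^{j-k}\nabla V(x^\lambda)\cdot e_j$. Then $|p_j|\leq\lambda^{j-k}$, and $W_k=p\cdot z^\lambda$ by homogeneity of $V$. Since the trajectory is $V$-myopic and $0$ is an interior point of $Q$,
\begin{equation}
\label{rate}
\dot W_k=\min_{w\in Q}p\cdot w\leq-\|p\|/C .
\end{equation}
Split $p\cdot z^\lambda$ into the terms with $j<k$, $j=k$, and $j>k$. Using \eqref{comp} and \eqref{rate}, we obtain
\begin{equation}
\label{key}
W_k\leq C\lambda W_k|\dot W_k|+p_kz^\lambda_k+C\lambda
\end{equation}
at almost every time with $x^\lambda\neq0$.

We prove by induction on $k=1,\ldots,n+1$ that
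\begin{equation}
\label{ind}
z=\zeta\ \text{ on }[0,t_{k-1}],\qquad\lambda W_k(t_{k-1})\to0 .
\end{equation}
For $k=1$ this holds because $W_1(0)$ is bounded. Assume \eqref{ind} for some $k\leq n$. By \eqref{comp} and monotonicity of $W_k$, the components $z_1,\ldots,z_{k-1}$ vanish from time $t_{k-1}$ on.

\emph{Step 1: $W_k(t)\to|z_k(t)|$ for each $t>t_{k-1}$.} The lower bound follows from \eqref{comp}. Suppose that $W_k(t)\geq|z_k(t)|+3\nu$ along a subsequence, for some $\nu>0$. Choose $s\in(t_{k-1},t)$ such that $|z_k|\leq|z_k(t)|+\nu$ on $[s,t]$. For small $\lambda$, monotonicity gives $W_k-|z^\lambda_k|-C\lambda\geq\nu$ on $[s,t]$. Since $z_k^\lambda$ is bounded, the left side is also at least $\gamma W_k$, with $\gamma>0$ independent of $\lambda$. Now \eqref{key} and $|p_k|\leq1$ give $|\dot W_k|\geq\gamma/(C\lambda)$ on $[s,t]$. Hence $\lambda W_k(t_{k-1})\geq\gamma(t-s)/C$, contrary to \eqref{ind}.

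\emph{Step 2: $\dot z=w^k$ almost everywhere on each compact interval $I\subseteq(t_{k-1},t_n]$ on which $z_k>0$.} The functions $W_k$ are monotone and their limit is continuous, so $W_k\to z_k$ uniformly on $I$. At almost every time in $I$, either $\dot W_k\leq w^k_k$ or $|\dot W_k|\leq|w^k_k|$. In the second case, \eqref{key} gives $p_k\geq1-o(1)$, uniformly on $I$. Since $w^k_j=0$ for $j<k$ and $w^k_k<0$, formula \eqref{rate} then yields
$$\dot W_k\leq p\cdot w^k\leq p_kw^k_k+C\lambda\leq w^k_k+o(1).$$
Thus $\dot W_k\leq w_k^k+o(1)$ in both cases. Integrating over subintervals and passing to the limit gives $\dot z_k\leq w^k_k$ almost everywhere on $I$. Since $\dot z\in Q$ and $\dot z_1=\cdots=\dot z_{k-1}=0$, uniqueness of the minimizer forces $\dot z=w^k$.

Because $z_k(t_{k-1})>0$, Step 2 shows that $z=\zeta$ on $[t_{k-1},t_k]$. Step 1 then gives $\lambda W_{k+1}(t_k)=W_k(t_k)\to0$. This completes the induction.
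\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem \ref{thmlow}]
(i) The path $\zeta$ does not reach $0$ before time $t_n$. By Lemma \ref{lemlim}, all $V$-myopic trajectories of \eqref{hard} have $T\geq t_n-o(1)$ as $\lambda\to0$, while $T^*=1$. In view of \eqref{pform} and \eqref{tn}, the claim follows by choosing first $\eta$ and then $\lambda$ small. The coefficients are constant and $V$ is homogeneous, so scaling $x_0$ towards the origin does not change the ratio.

(ii) We add a fast lane that the myopic trajectories never enter. Since $n\geq2$, the path $\zeta$ meets the segment $[0,z^0]$ only at the endpoints of the segment. Indeed, $\zeta_2>z^0_2>0$ on $(0,t_1]$, and $\zeta_1=0$ afterwards. Fix $\theta\in(0,1/2)$. Choose a smooth function $\chi:\RR^n\to[0,1]$ that equals $1$ on $\{sz^0\mid\theta\leq s\leq1-\theta\}$ and has compact support disjoint from $\zeta([0,t_n])$. Define
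$$F(x)=DA\left[-1-(\sigma-1)\chi(D^{-1}x),\ \sigma\right]^n .$$
These are the velocity sets of a system \eqref{sys} with $m=n$ and with smooth, bounded, Lipschitz coefficients. The system is $\sigma$-balanced with respect to $K=DA[-\sigma,\sigma]^n$. Moving along the segment shows that $T^*\leq2\theta+1/\sigma$.

A $V$-myopic trajectory of this system is $V$-myopic for \eqref{hard} until $D^{-1}x$ first meets the support of $\chi$. From that time on, it could be continued as a $V$-myopic trajectory of \eqref{hard}. Lemma \ref{lemlim} therefore shows that, for small $\lambda$, no such meeting occurs in $[0,t_n]$. Hence $T\geq t_n-o(1)$ as before, and
$$\frac{T}{T^*}\geq\frac{t_n-o(1)}{2\theta+1/\sigma}.$$
By \eqref{tn}, the right side exceeds $(1+\sigma)^n-1-\mu$ if we choose first $\eta$ and $\theta$, and then $\lambda$, small enough.
\end{proof}

\end{document}
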